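# Three rates for the decomposed solution of generalized cone problems

Claude

*Autonomous unpublished manuscript*

**Abstract**
Decomposition solves a generalized cone problem through a sequence of scalarized convex subproblems. We determine how many exactly solved subproblems a deterministic method needs to find the optimal value to accuracy $e^{-L}$, in the worst case over an arbitrary family of proper cones. Feasible sets are compact and accessible only through the subproblems, and denominators are uniformly conditioned. For a fixed scalarization direction, the answer is always of order $L/\ln L$, $L/\ln\ln L$, or $L$. The first rate holds in bounded dimension, and superreflexivity separates the other two. Second-order cones of unrestricted dimension need $(1+o(1))L/\ln\ln L$ subproblems, which a secant method attains and Newton's method does not. Adapting the direction lowers the middle rate to $L/\ln L$. It saves nothing in the last class, which contains the semidefinite and sum-of-squares cones of unrestricted size.

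**Keywords** Quasiconvex optimization · Generalized cone problems · Oracle complexity · Secant method · Superreflexivity

## 1 Introduction

Let $\mathcal K\subset\mathbb R^m$ be a proper cone, $X\subset\mathbb R^n$ a convex set, and $a,b:\mathbb R^n\to\mathbb R^m$ affine. The *generalized cone problem* is the quasiconvex program
$$t_\star=\min\{t \mid tb(x)-a(x)\in\mathcal K,\ x\in X\}.\tag{1}$$
Depending on the cone, it is a min-max fractional program, a generalized eigenvalue problem, or a quasiconvex sum-of-squares program [1, 2]. Cunis [1] fixes a direction $\xi\in\operatorname{int}\mathcal K$ and applies Newton's method to the value of the convex subproblem
$$\vartheta_\xi(t)=\min\{r \mid tb(x)-a(x)+r\xi\in\mathcal K,\ x\in X\}.\tag{2}$$
He proves local superlinear convergence under regularity assumptions and observes far fewer iterations than with bisection. His global bound, however, is weaker than that of bisection.

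This raises a question about the cone itself. Which cones allow a method based on (2) to outrun bisection by an unbounded factor, uniformly in the data and in the size of the problem? For $m=1$ the function $\vartheta_\xi$ is concave and the optimal rate is known [3]. For other cones it need not be concave, convex, or differentiable.

This letter answers the question for deterministic methods, assuming that $X$ is compact and $b$ is uniformly conditioned. We show that every family of cones has one of exactly three rates, and that a single secant method attains all three without knowing the cone. We also determine what is gained by changing the direction between subproblems.

Section 2 states the model and the main theorem and reviews earlier work. Section 3 collects the tools. Lower bounds are proved in Sect. 4 and matching algorithms are given in Sect. 5. Section 6 classifies the standard cones.

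## 2 Problem statement

Write $z\preceq z'$ if $z'-z\in\mathcal K$. With $\mathcal K^*$ the dual cone, define
$$Y=\{y\in\mathcal K^*\mid\langle y,\xi\rangle=1\},\qquad \|z\|=\max_{y\in Y}|\langle y,z\rangle|.$$
The set $Y$ is compact, convex, and of dimension $m-1$. Every affine function on $Y$ has the form $\langle\cdot,z\rangle$, and the unit ball of $\|\cdot\|$ is $\{z\mid-\xi\preceq z\preceq\xi\}$. A constant $\kappa>1$ is fixed throughout.

**Assumption 1** The set $X$ is nonempty, compact, and convex, $\xi\preceq b(x)\preceq\kappa\xi$ for all $x\in X$, and $t_\star\in[0,1]$.

The number $n$ of variables is unrestricted. A *query* is a pair $(t,\zeta)\in\mathbb R\times\operatorname{int}\mathcal K$. An *answer* is a triple $(r,x,y)\in\mathbb R\times X\times Y$ with
$$a(x)-tb(x)\preceq r\zeta,\qquad \langle y,a(x')-tb(x')\rangle\ge r\langle y,\zeta\rangle\quad\text{for all }x'\in X,\tag{3}$$
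supplied together with $a(x)$ and $b(x)$. Thus an answer is a primal-dual solution of (2) for the direction $\zeta$, and $r=\vartheta_\zeta(t)$. Answers exist by the minimax theorem. We abbreviate $\vartheta=\vartheta_\xi$.

A *method* is deterministic. It knows $\mathcal K$, $\xi$, $\kappa$, and a tolerance $\epsilon\in(0,\frac12)$, and it learns about the problem only from answers. It must return a number within $\epsilon$ of $t_\star$ for every problem satisfying Assumption 1, whichever valid answers it receives. Only queries are counted.

### 2.1 Families of cones

Let $\mathcal F$ be a nonempty family of pairs $(\mathcal K,\xi)$. Denote by $N_{\rm ad}(\epsilon)$ the least $N$ such that each member of $\mathcal F$ has a method using at most $N$ queries. Define $N_{\rm fix}(\epsilon)\ge N_{\rm ad}(\epsilon)$ in the same way for methods that always take $\zeta=\xi$.

**Definition 1** A *ladder* of length $M$ and margin $\gamma\in(0,1]$ consists of $y_1,\dots,y_M\in Y$ and $z_1,\dots,z_M$ with $\|z_i\|\le1$ such that
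$$\langle y_j,z_i\rangle\ge\gamma\ \text{ if } j\le i,\qquad \langle y_j,z_i\rangle\le-\gamma\ \text{ if } j>i.$$
It is *exact* if all these inequalities are equalities. Let $\ell(\gamma)$ be the supremum of the lengths of ladders with margin $\gamma$ in members of $\mathcal F$. The family is *flat* if $\ell(\gamma)=\infty$ for all $\gamma<1$.

**Theorem 1** *Let Assumption 1 hold and put $L=\ln(1/\epsilon)$. Exactly one of the following cases occurs. The implied constants depend only on $\mathcal F$ and $\kappa$.*

1. *The cones have bounded dimension. Then $N_{\rm fix}$ and $N_{\rm ad}$ are $\Theta(L/\ln L)$ as $\epsilon\to0$.*
2. *The dimensions are unbounded and $\mathcal F$ is not flat. Then, as $\epsilon\to0$,*
$$N_{\rm fix}=\Theta\Big(\frac{L}{\ln\ln L}\Big),\qquad N_{\rm ad}=\Theta\Big(\frac{L}{\ln L}\Big).$$
3. *The family is flat. Then, for every $\epsilon\in(0,\frac12)$,*
$$N_{\rm fix}=N_{\rm ad}=\Big\lceil\frac{L-\ln 2}{\ln(2\kappa/(\kappa-1))}\Big\rceil.$$

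### 2.2 Related work

*Scalar root finding* Newton and secant methods converge superlinearly to nondegenerate roots of nonsmooth convex functions [4]. The closest result to ours is due to Wang, Chen, and Xia [3]. For concave functions with slopes between two negative constants, they show that the minimax error after $N$ queries is $\exp(-N\ln N+O(N))$. This settles single ratios, and case 1 extends that order to all cones of bounded dimension. If only slope bounds are known, Gal and Miranker [5] show that the optimal contraction per evaluation is $(\kappa-1)/(2\kappa)$. Their method gives the upper bound in case 3. Our lower bound shows that primal solutions, dual solutions, and a free choice of direction do not improve on it.

*Generalized fractional programs* Dinkelbach-type methods for several ratios [6] converge superlinearly after suitable reweighting or modification [7, 8]. These results concern one problem at a time and give no superlinear rate that is uniform in the number of ratios. The variety of possible value functions is illustrated by [9]: on a compact interval, matrix games with affine entries realize all continuous piecewise rational functions.

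*Banach space geometry* Ladders are the configurations by which James [10] and Schäffer and Sundaresan [11] characterize superreflexivity, with the functionals restricted to $Y$. Lemmas 3 and 4 and the matrix inversion in Lemma 5 adapt known arguments from this theory; see [12, 13]. We are not aware of an earlier link between this theory and the cost of solving (1).

## 3 Preliminaries

We use the following classical results.

*Superreflexive spaces* A Banach space $E$ is *J-convex* if there are $J\in\mathbb N$ and $\eta>0$ such that all $z_1,\dots,z_J$ in its unit ball satisfy
$$\min_{1\le k\le J}\|Z_k\|\le J-\eta,\qquad Z_k=\sum_{i\le k}z_i-\sum_{i>k}z_i.\tag{4}$$
This is equivalent to superreflexivity of $E$, and to superreflexivity of $E^*$ [10, 11]. By Pisier's theorem [12], a superreflexive space has an equivalent norm $|\cdot|$ such that, for some $q\ge2$ and $c>0$,
$$\Big|\frac{z+z'}2\Big|^q+c\|z-z'\|^q\le\frac{|z|^q+|z'|^q}2\quad\text{for all } z,z'.\tag{5}$$

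*Convex bodies* Let $B$ be the Euclidean unit ball of $\mathbb R^D$. By the polar form of Dvoretzky's theorem [14], every origin-symmetric convex body of sufficiently large dimension has a linear image that contains $B$ and is contained in $\frac65B$. By Jung's theorem, a subset of $\mathbb R^D$ of diameter $\Delta$ lies in a ball of radius $\Delta/\sqrt2$.

## 4 Limits of decomposed optimization

### 4.1 Properties of the value function

For $t\ne t'$, let $s(t,t')=(\vartheta(t)-\vartheta(t'))/(t'-t)$. The following elementary inequality is the source of all ladders in our upper bound.

**Lemma 2** *Let $t<t'$, and let $(\vartheta(t),x,y)$ and $(\vartheta(t'),x',y')$ be answers for the direction $\xi$. Then*
$$1\le\langle y',b(x)\rangle\le s(t,t')\le\langle y,b(x')\rangle\le\kappa.\tag{6}$$
*In particular, $t_\star$ is the unique root of $\vartheta$, and $|t-t_\star|\le|\vartheta(t)|\le\kappa|t-t_\star|$.*

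*Proof* By (3), $\vartheta(t)\ge\langle y',a(x)-tb(x)\rangle$ and $\vartheta(t')\le\langle y',a(x)-t'b(x)\rangle$. Subtracting gives the lower bound on $s(t,t')$. The pair $(x',y)$ gives the upper bound. Finally, $\vartheta(t)\le0$ if and only if $t$ is feasible in (1). □

### 4.2 Lengths of ladders

**Lemma 3** *If $\mathcal F$ is not flat, there are $q\ge2$ and $C>0$ with the following property. Each member has a continuous convex function $\phi:\{\|z\|\le\kappa\}\to[0,C]$ with*
$$\phi\Big(\frac{z+z'}2\Big)+\|z-z'\|^q\le\frac{\phi(z)+\phi(z')}2,\tag{7}$$
*and a continuous convex function $\phi_*:Y\to[0,C]$ satisfying (7) for the dual norm $\|\cdot\|_*$.*

*Proof* Suppose that (4) fails in some member, with $\eta<1$. Choose $y_k\in Y$ such that $y_k$ or $-y_k$ attains the norm of $Z_k$. This functional is at least $1-\eta$ on $z_i$ for $i\le k$, and at most $-(1-\eta)$ for $i>k$. Keep the indices with the more frequent sign, multiply the $z_i$ by that sign, and reverse the order. The result is a ladder of length at least $J/2$ and margin $1-\eta$. Since $\mathcal F$ is not flat, (4) therefore holds in all members with common $J$ and $\eta$.

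We claim that, for a common $c>0$ and all tuples,
$$\frac1J\sum_k\|Z_k\|^2\le(1-c)J\sum_i\|z_i\|^2.\tag{8}$$
Otherwise there are tuples with $\sum_i\|z_i\|^2=J$ for which the left side tends to $J^2$. As $\|Z_k\|\le\sum_i\|z_i\|\le J$, every $\|Z_k\|$ tends to $J$ and every $\|z_i\|$ tends to $1$. Dividing by $\max_i\|z_i\|$ contradicts (4).

Let $E$ be the $\ell_2$-sum of the normed spaces of all members. Summing (8) over the components shows that $E$ is J-convex. Apply (5) to $E$ and to $E^*$, restrict to a component, and scale. On bounded sets the smaller of the two exponents may be replaced by the larger. □

**Lemma 4** *The following hold.*

(a) *If all cones have dimension at most $m$, then $\ell(\gamma)\le(1+1/\gamma)^m$.*

(b) *If $\mathcal F$ is not flat, then $\ln\ell(\gamma)=O(\gamma^{-q})$ with $q$ from Lemma 3.*

(c) *If the dimensions are unbounded, then for every $M$ some member has an exact ladder of length $M$ and margin $1/(28d)$, where $d=1+\lceil\log_2M\rceil$.*

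*Proof* (a) The points $z_i$ lie in the unit ball and have mutual distances at least $2\gamma$. Compare volumes.

(b) In a ladder of length $2^d$, average the $z_i$ over dyadic blocks of indices. The averages over two adjacent blocks are at least $2\gamma$ apart, as one sees by applying $y_j$ with $j$ the first index of the second block. By (7), the mean of $\phi$ over the block averages drops by at least $(2\gamma)^q$ whenever the block length doubles. Hence $d(2\gamma)^q\le C$.

(c) Let $D$ be the number of dyadic blocks in $\{1,\dots,2^{d-1}\}$. Let $v_j\in\{0,1\}^D$ indicate the $d$ blocks containing $j$, and let $u_i\in\{0,1\}^D$ indicate at most $d$ blocks that partition $\{1,\dots,i\}$. Then $\langle v_j,u_i\rangle$ is $1$ for $j\le i$ and $0$ otherwise.

Dvoretzky's theorem gives a member and a linear map $P$ with $B\subset P(Y-Y)\subset\frac65B$. By Jung's theorem we may add a constant to $P$ so that $P(Y)\subset\frac67B$. Since $P(Y)$ has width at least $1$ in every direction, it contains $\frac17B$. Choose $y_j\in Y$ with $Py_j=v_j/(7\sqrt d)$, and define $z_i$ by
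$$\langle y,z_i\rangle=\frac{\langle Py,u_i\rangle}{2\sqrt d}-\frac1{28d},\qquad y\in Y.$$
These form the required ladder. □

*Remark 1* The two proofs show that $\mathcal F$ is flat if and only if the $\ell_2$-sum $E$ is not superreflexive.

### 4.3 Resisting answers

We construct the problem while the method runs, as is customary for oracle lower bounds [15]. For $\gamma\in(0,1]$ put
$$\alpha=\tfrac{\kappa+1}2-\gamma\tfrac{\kappa-1}2,\qquad\beta=\tfrac{\kappa+1}2+\gamma\tfrac{\kappa-1}2.$$

**Definition 2** A *request* is a pair $(\zeta_k,\sigma_k)\in\operatorname{int}\mathcal K\times\{\alpha,\beta\}$. Let $\sigma_k'$ be the other element of $\{\alpha,\beta\}$. A member *serves* $M$ requests with margin $\gamma$ if, on receiving them one at a time, one can choose $y_k\in Y$ and $\xi\preceq b_k\preceq\kappa\xi$ so that
$$\langle y_l,b_k\rangle=\sigma_k\ \ (l\ge k),\qquad\langle y_k,b_l\rangle=\sigma_k'\ \ (l>k),\qquad\langle y_l,\zeta_k\rangle=\langle y_k,\zeta_k\rangle\ \ (l>k).\tag{9}$$

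**Lemma 5** (a) *A member with an exact ladder of length $M$ and margin $\gamma$ serves any $M$ requests having $\zeta_k=\xi$, with the same margin.*

(b) *If $\mathcal F$ is flat, then for all $M$ and $\gamma<1$ some member serves any $M$ requests with margin $\gamma$.*

*Proof* (a) Consider the ordered list of the ladder's points in $Y$. Every initial segment of the list has a vector $b$, with $\xi\preceq b\preceq\kappa\xi$, that takes the value $\beta$ on the segment and $\alpha$ on the rest. Indeed, take $b=\frac{\kappa+1}2\xi+\frac{\kappa-1}2z_i$, with $z_0=-z_M$ for the empty segment.

Divide the list into consecutive *left*, *free*, and *right* blocks. Initially all points are free.

- If $\sigma_k=\alpha$, let $b_k$ belong to the left block. Let $y_k$ be the first free point, which then joins the left block.
- If $\sigma_k=\beta$, let $b_k$ belong to the union of the left and free blocks. Let $y_k$ be the last free point, which then joins the right block.

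This gives (9).

(b) Call a list in $Y$ *$\eta$-close* if it belongs to a ladder of margin $1-\eta$. Sublists inherit this property. For each length $p$ there is $\eta(p)\in(0,1)$ such that every $\eta(p)$-close list of length $p$ belongs to an exact ladder of margin $\gamma$. To see this, let $S_{ij}=1$ for $j\le i$ and $S_{ij}=-1$ otherwise. The matrix $S$ is invertible, and $G_{ij}=\langle y_j,z_i\rangle$ is within $\eta$ of $S_{ij}$. For small $\eta$, the vectors $\gamma\sum_{i'}(SG^{-1})_{ii'}z_{i'}$ have norm at most $1$ and take the values $\gamma S_{ij}$.

Before serving request $k$ as in (a), we make $\langle\cdot,\zeta_k\rangle$ constant on the free block. Suppose there are $2\nu f$ free points. If their values are all equal, keep any $f$ of them. Otherwise, divide the range of the values into $2\nu$ equal intervals, and keep $f$ points whose values lie in the same interval. If that interval is in the lower half of the range, let $y^\circ$ be the point of largest value among the original free points. Replace each kept point $y$ by $(1-\theta)y+\theta y^\circ$, with $\theta$ chosen so that its value becomes the upper end of the interval. Then $0\le\theta\le1/\nu$. The upper half is symmetric.

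This step increases the closeness parameter by at most $2/\nu$. It takes convex combinations of free points only, so it preserves all equalities established for earlier requests.

It remains to fix the sizes. Put $f_{M+1}=0$ and $\eta_{M+1}=\eta(M)$, and define backwards
$$\nu_k=\lceil4/\eta_{k+1}\rceil,\qquad f_k=2\nu_k(f_{k+1}+1),\qquad\eta_k=\min\{\eta_{k+1}/2,\ \eta(k-1+f_k)\}.$$
Flatness provides an $\eta_1$-close list of length $f_1$. After the $k$th equalization the list has length $k+f_{k+1}$ and is $\eta_{k+1}$-close. It therefore belongs to an exact ladder of margin $\gamma$, and the rule in (a) applies. □

**Proposition 6** *Suppose that a member serves any $N+1$ requests with margin $\gamma$. Then every method with at most $N$ queries errs by at least $\rho^N/2$ on some problem satisfying Assumption 1, where*
$$\rho=\frac{\beta-\alpha}{2\beta}\ge\gamma\,\frac{\kappa-1}{2\kappa}.$$
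*The same holds if both requests and queries are restricted to the direction $\xi$.*

*Proof* We may assume that exactly $N$ queries $(t_k,\zeta_k)$ are made. Let $I_1=[0,1]$. Given $I_k=[u,v]$, call query $k$ *left* if $t_k\le(u+v)/2$ and *right* otherwise. Put
$$I_{k+1}=\begin{cases}[v-\rho|I_k|,\ v]&\text{for a left query,}\\ [u,\ u+\rho|I_k|]&\text{for a right query.}\end{cases}\tag{10}$$
For a left query set $\sigma_k=\alpha$ and $c_k=\alpha(v-t_k)$. For a right query set $\sigma_k=\beta$ and $c_k=\alpha(u-t_k)$. Obtain $(y_k,b_k)$ from the request $(\zeta_k,\sigma_k)$, and define
$$R_k(t)=c_k-\sigma_k(t-t_k),\qquad Q_k(t)=c_k-\sigma_k'(t-t_k).$$
For a left query, $R_k(t)=\alpha(v-t)$ and $Q_k(t)=\beta(v-t)-(\beta-\alpha)(v-t_k)$. For a right query, $Q_k(t)=\alpha(u-t)$ and $R_k(t)=(\beta-\alpha)(t_k-u)-\beta(t-u)$. In both cases,
$$Q_k\le0\le R_k\quad\text{on }I_{k+1}.\tag{11}$$
After the last query, pick any $\tau\in I_{N+1}$. Add a round with $t_{N+1}=\tau$, $\zeta_{N+1}=\xi$, $\sigma_{N+1}=\alpha$, and $c_{N+1}=0$.

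*An auxiliary game.* Let $F_{ij}=R_i$ for $i\le j$ and $F_{ij}=Q_j$ for $i>j$. By (9), $F_{ij}$ has slope $-\langle y_j,b_i\rangle$. For $k\le N$, apply the minimax theorem to the matrix $(F_{ij}(t_k)/\langle y_j,\zeta_k\rangle)_{i,j\le k}$ and rescale the column strategy. This gives a number $r_k$ and probability vectors $\lambda^k,\mu^k$ supported on $\{1,\dots,k\}$ such that, with $\hat y_k=\sum_j\mu_j^ky_j$,
$$\sum_i\lambda_i^kF_{ij}(t_k)\le r_k\langle y_j,\zeta_k\rangle,\qquad\sum_j\mu_j^kF_{ij}(t_k)\ge r_k\langle\hat y_k,\zeta_k\rangle\tag{12}$$
for all $j\le k$ and all $i\le k$, respectively.

Both inequalities extend to all indices up to $N+1$. For $i\le k<j$ we have $F_{ij}=F_{ik}$ and $\langle y_j,\zeta_k\rangle=\langle y_k,\zeta_k\rangle$. For $j\le k<i$ we have $F_{ij}(t_k)=F_{kj}(t_k)$, where the case $j=k$ uses $Q_k(t_k)=R_k(t_k)$. By (11), the inequalities (12) also hold for $k=N+1$, with $r_{N+1}=0$ and both vectors concentrated on the last index.

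*The problem.* Let $a$ and $b$ be the two coordinate projections of $\mathbb R^m\times\mathbb R^m$. Put
$$\hat b_k=\sum_i\lambda_i^kb_i,\qquad x_k=(t_k\hat b_k+r_k\zeta_k,\ \hat b_k),\qquad X=\operatorname{conv}\{x_1,\dots,x_{N+1}\}.$$
We answer query $k$ by $(r_k,x_k,\hat y_k)$, which depends only on the first $k$ queries. The first condition in (3) holds with equality. For all $k,l\le N+1$, applying (12) first in round $l$ and then in round $k$ gives
$$\begin{aligned}\langle\hat y_k,a(x_l)-t_kb(x_l)\rangle&=r_l\langle\hat y_k,\zeta_l\rangle+(t_l-t_k)\langle\hat y_k,\hat b_l\rangle\\&\ge\sum_{i,j}\lambda_i^l\mu_j^k\big(F_{ij}(t_l)+(t_l-t_k)\langle y_j,b_i\rangle\big)\\&=\sum_{i,j}\lambda_i^l\mu_j^kF_{ij}(t_k)\ \ge\ r_k\langle\hat y_k,\zeta_k\rangle.\end{aligned}$$
Hence all answers are valid, and the extra round shows that $t_\star=\tau$. The method's output does not depend on $\tau$, which ranges over an interval of length $\rho^N$. □

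A weaker bound holds for every cone. It is a variant of [3, Lemma 4.1], and we include the proof because our answers carry more information.

**Proposition 7** *For every member, every method with at most $N\ge1$ queries errs by at least $\rho^N/2$ on some problem satisfying Assumption 1, where $\rho=(\kappa-1)/(2\kappa N)$.*

*Proof* Update $I_k$ by (10). Among the numbers $1+i(\kappa-1)/N$, $0\le i\le N$, let $\sigma_k$ be the smallest unused one for a left query and the largest unused one for a right query. Put $R_k(t)=\sigma_k(\max I_{k+1}-t)$. Finish with $t_{N+1}=\tau\in I_{N+1}$, $\zeta_{N+1}=\xi$, and $R_{N+1}(t)=\sigma_{N+1}(\tau-t)$, using the remaining number.

Let $l>k$ and $I_k=[u,v]$. For a left and a right query $k$, respectively,
$$R_l(t_k)\ge\sigma_l(1-2\rho)(v-t_k)\ge R_k(t_k),\qquad R_l(t_k)\ge\sigma_l(u-t_k)\ge\sigma_k(1-2\rho)(u-t_k)\ge R_k(t_k).$$
So an index $i\le k$ that minimizes $R_i(t_k)$ among the first $k$ indices minimizes it among all indices.

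Fix $y\in Y$. With this $i$, put $r_k=R_i(t_k)/\langle y,\zeta_k\rangle$ and $\hat b_k=\sigma_i\xi$, and define $x_k$ and $X$ as before. Then $\langle y,a(x_k)-tb(x_k)\rangle=R_i(t)$ for all $t$. Hence the answers $(r_k,x_k,y)$ are valid. Since $r_{N+1}=0$, we have $t_\star=\tau$. □

### 4.4 Newton's method

In unbounded dimension, Newton's method needs $\Omega(L)$ steps, even if $\vartheta$ is smooth near each iterate and near the root.

**Proposition 8** *If $m\ge N+1$, there is a problem satisfying Assumption 1, with $t_\star=1$, on which the iterates $t_0=0$, $t_{k+1}=t_k-\vartheta(t_k)/\vartheta'(t_k)$ obey*
$$t_\star-t_k\ge\Big(\frac{3(\kappa-1)}{16\kappa}\Big)^k,\qquad k\le N.$$
*Moreover, $\vartheta$ is affine near each of $t_0,\dots,t_{N-1}$ and $t_\star$.*

*Proof* Take a simplex of maximal volume in $Y$. Its barycentric coordinates are bounded by $1$ in modulus on $Y$. This gives $y_0,\dots,y_N\in Y$ and $z_0,\dots,z_N$ with $\|z_k\|\le1$, $\langle y_k,z_k\rangle=1$, and $\langle y_j,z_k\rangle=0$ for $j\ne k$.

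Let $\delta=(\kappa-1)/4$, $g(t)=(1+2\delta)(1-t)-\frac\delta4(1-t)^2$, and $\sigma=-g'$. Define $t_0=0$ and $t_{k+1}=t_k+g(t_k)/(\sigma(t_k)+\delta)$. Then
$$\frac{1-t_{k+1}}{1-t_k}=\frac{\delta-\delta(1-t_k)/4}{\sigma(t_k)+\delta}\in\Big[\frac{3\delta}{4\kappa},1\Big).$$
Put $\tau_k=t_k$ for $k<N$ and $\tau_N=1$. Define
$$b_k=\sigma(\tau_k)\xi+\delta z_k,\qquad g_k(t)=g(\tau_k)-(\sigma(\tau_k)+\delta)(t-\tau_k).$$
Then $\xi\preceq b_k\preceq\kappa\xi$. Let $X$ be the convex hull of the points $x_k(t)=(tb_k+g_k(t)\xi,\ b_k)$ with $|t-\tau_k|\le h$, and let $a,b$ be the coordinate projections.

The triple $(g_j(t),x_j(t),y_j)$ is an answer at $(t,\xi)$ provided that
$$g_k(t')+(t'-t)\langle y_j,b_k\rangle\ge g_j(t)\quad\text{for all $k$ and }|t'-\tau_k|\le h.$$
For $k=j$ this is an identity. For $k\ne j$ it holds strictly at $(t,t')=(\tau_j,\tau_k)$, because $g$ is strictly concave. So, for small $h$, $\vartheta=g_j$ near each $\tau_j$, and the $t_k$ are the Newton iterates. □

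## 5 Implementation

We give one algorithm for a fixed direction and one that adapts it.

### 5.1 Fixed direction

Algorithm 1 uses only values of $\vartheta$. It draws secants through points on the same side of the root.

**Algorithm 1** One-sided secant method. Set $t_0=0$ and write $\vartheta_k=\vartheta(t_k)$. For $k=0,1,\dots$:

1. If $|\vartheta_k|\le\epsilon$, return $t_k$.
2. Let $j<k$ be the latest index with $\vartheta_j\vartheta_k>0$. If it exists, query $t_+=t_k+\vartheta_k/s(t_j,t_k)$, and accept $t_{k+1}=t_+$ if $|\vartheta(t_+)|\le|\vartheta_k|/(2\kappa)$.
3. If no point was accepted, bisect the segment between $t_k$ and $t_k+\vartheta_k$ until a midpoint passes the same test. Call it $t_{k+1}$.

*Termination and accuracy* By Lemma 2, the segment in step 3 contains $t_\star$, and an iteration takes at most $1+\lceil\log_2(2\kappa^2)\rceil$ queries. The errors $e_k=|t_k-t_\star|$ satisfy $e_{k+1}\le e_k/2$, and the output has error at most $\epsilon$.

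*Complexity* The secant step is poor only when the slope changes. We show that many changes of slope produce a long ladder.

**Proposition 9** *There is a constant $C_\kappa$, depending only on $\kappa$, such that for every $\delta\in(0,1/(32\kappa^2)]$ the number of queries of Algorithm 1 is at most*
$$\frac{\ln(\kappa/\epsilon)}{\ln(1/(16\delta))}+C_\kappa\,\delta^{-2}\,\ell(\delta/\kappa).\tag{13}$$

*Proof* Let $s_k=s(t_k,t_\star)\in[1,\kappa]$ and $s_{jk}=s(t_j,t_k)$. If $j<k$ are on the same side of $t_\star$, then $s_{jk}=(s_je_j-s_ke_k)/(e_j-e_k)$. Therefore
$$|s_{jk}-s_k|\le2|s_j-s_k|,\qquad|s_{jk}-s_j|\le2\kappa\,2^{j-k}.\tag{14}$$
Call iteration $k$ *regular* if the index $j$ of step 2 exists and $|s_j-s_k|\le8\delta$. In that case
$$|t_+-t_\star|=e_k|1-s_k/s_{jk}|\le16\delta e_k,$$
so $t_+$ is accepted after one query. The algorithm stops once $e_k\le\epsilon/\kappa$. Hence the number of regular iterations is at most one plus the first term of (13).

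The index $j$ is missing in at most two iterations. In every other irregular iteration, the interval between $s_j$ and $s_k$ contains one of the at most $\kappa/(4\delta)$ cells $[1+4\delta i,\,1+4\delta(i+1)]\subset[1,\kappa]$. Fix a side of $t_\star$ and a cell $[s-2\delta,s+2\delta]$, and suppose that $T$ pairs $(j,k)$ on this side cross this cell. Each pair has a *high* index $i$, with $s_i\ge s+2\delta$, and a *low* one, with $s_i\le s-2\delta$.

Put $w=\lceil\log_2(2\kappa/\delta)\rceil$ and keep every $(w+1)$th pair. Indices $i<i'$ from different kept pairs differ by at least $w$, so $|s_{ii'}-s_i|\le\delta$ by (14). Let $M=\lfloor T/(2w+2)\rfloor$, and write $(\vartheta_i,x_i,y_i)$ for the answer at $t_i$.

On the left of $t_\star$, the points $t_i$ increase with $i$. From distinct kept pairs choose $i_1<i_1'<i_2<\dots<i_M'$, with each $i_\mu$ high and each $i_\nu'$ low. By (6),
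$$\begin{aligned}\langle y_{i_\mu},b(x_{i'_\nu})\rangle&\ge s_{i_\mu i'_\nu}\ge s+\delta&&(\mu\le\nu),\\ \langle y_{i_\mu},b(x_{i'_\nu})\rangle&\le s_{i'_\nu i_\mu}\le s-\delta&&(\mu>\nu).\end{aligned}$$
So the points $y_{i_\mu}$ and $z_\nu=(b(x_{i_\nu'})-s\xi)/\kappa$ form a ladder of margin $\delta/\kappa$. On the right of $t_\star$, the $t_i$ decrease. There we take $i_\mu$ low and $i_\nu'$ high, and the points $y_{i_\mu}$ and $-z_\nu$ form such a ladder.

Thus $T<(2w+2)(\ell(\delta/\kappa)+1)$. Summing over both sides and all cells, and using $\ell\ge1$, proves (13). □

### 5.2 Adaptive direction

Let $\mathcal F$ be not flat, and take $\phi,\phi_*,q,C$ from Lemma 3. Algorithm 2 looks for a direction $\zeta$ for which $t+\vartheta_\zeta(t)$ predicts $t_\star$. Each wrong prediction yields a cut. We count the cuts by a potential argument familiar from online learning with uniformly convex regularizers [16].

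**Algorithm 2** Decomposition with an adaptive direction. Given $\delta\in(0,\frac1{16}]$, start with $[u,u+h]=[0,1]$, $U=\{z\mid\xi\preceq z\preceq\kappa\xi\}$, and $V=Y$. While $h>2\epsilon$:

1. Let $\bar y$ minimize $\phi_*$ on $V$, and let $\zeta$ minimize $\langle\bar y,\cdot\rangle+\frac\delta{2C}\phi$ on $U$.
2. Query $(t,\zeta)$ with $t=u-h$, and receive $(r,x,y)$. Evaluate $\vartheta$ at $t_-=t+r/(1+2\delta)$ and $t_+=t+r/(1-\delta)$.
3. If $t_\star\in[t_-,t_+]$, take this as the new interval.
4. If $t_\star<t_-$, intersect $U$ with $\{z\mid\langle y,z-\zeta\rangle\ge\delta\}$. If $t_\star>t_+$, intersect $V$ with $\{y'\mid\langle y',b(x)-\zeta\rangle\le-\delta\}$. In either case, bisect until the interval has length at most $\delta h/(2\kappa^2)$.

Return the midpoint of the interval.

Step 1 involves only the cone and earlier answers, so it costs no query.

**Proposition 10** *Algorithm 2 is well defined and makes*
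$$O\big(L/\ln(1/\delta)+\delta^{-2q-1}\ln(1/\delta)\big)$$
*queries, with a constant depending only on $q$, $C$, and $\kappa$.*

*Proof* Fix an answer $(0,x_\star,y_\star)$ at $(t_\star,\xi)$. In a given round let $d=t_\star-t\in[h,2h]$. Then $0<r\le\kappa d$, because $t$ is infeasible and $a(x_\star)-tb(x_\star)\preceq\kappa d\,\zeta$. In step 3,
$$t_+-t_-\le\frac{3\delta d}{1-\delta}\le8\delta h.$$
So step 3 occurs $O(1+L/\ln(1/\delta))$ times, at three queries each. Step 4 costs $O(\ln(1/\delta))$ queries, and it remains to count the cuts.

*The cuts on $V$ retain $y_\star$.* Here $r<(1-\delta)d$. By (3),
$$0\le\langle y_\star,a(x)-t_\star b(x)\rangle\le r\langle y_\star,\zeta\rangle-d\langle y_\star,b(x)\rangle.$$
Since $\langle y_\star,\zeta\rangle\ge1$, it follows that $\langle y_\star,b(x)-\zeta\rangle\le-\delta$.

*The cuts on $U$ retain $b(x_\star)$ and all later $b(x)$.* Here $r>(1+2\delta)d$. If $x'\in X$ satisfies $a(x')-t_\star b(x')\preceq\delta d\,\xi$, then (3) gives
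$$r\langle y,\zeta\rangle\le\delta d+d\langle y,b(x')\rangle,$$
and hence $\langle y,b(x')-\zeta\rangle\ge\delta$. This applies to $x_\star$. It also applies to the point $x'$ received in any later round, because with that round's quantities primed,
$$a(x')-t_\star b(x')\preceq r'\zeta'\preceq2\kappa^2h'\xi\preceq\delta d\,\xi.$$
In particular, $U$ and $V$ remain nonempty.

*Counting.* Let $\psi$ be the sum of a linear function and $\eta\phi$, with $\eta>0$. If $z$ minimizes $\psi$ on a convex set containing $z'$, then comparison with the midpoint and (7) give
$$\psi(z')\ge\psi(z)+2\eta\|z-z'\|^q.\tag{15}$$
The same holds for $\phi_*$.

At a cut on $V$ we have $b(x)\in U$, so the choice of $\zeta$ implies $\langle\bar y,b(x)-\zeta\rangle\ge-\delta/2$. As $\|b(x)-\zeta\|\le\kappa$, the cut moves $\bar y$ by at least $\delta/(2\kappa)$ in the dual norm. By (15), there are $O(\delta^{-q})$ such cuts.

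While $V$ is unchanged, so is $\bar y$. Each cut on $U$ then moves $\zeta$ by at least $\delta$, and raises the second minimum in step 1 by at least $\delta^{q+1}/C$. That minimum lies in $[1,\kappa+1]$. Hence there are $O(\delta^{-2q-1})$ cuts in all. □

### 5.3 Proof of Theorem 1

The three cases are exhaustive, and they are exclusive by Lemma 4(a).

First recall the interval method of [5]. Suppose $t_\star$ lies in an interval of length $h$ with midpoint $t$. By Lemma 2, the value $\vartheta(t)$ determines the side of $t_\star$ and confines $|t_\star-t|$ to
$$\big[\,|\vartheta(t)|/\kappa,\ \min\{|\vartheta(t)|,h/2\}\,\big].$$
This interval has length at most $h(\kappa-1)/(2\kappa)$. Repeating the step and returning the final midpoint shows that the number in case 3 bounds $N_{\rm fix}$ for every family. In particular, $N_{\rm fix}=O(L)$. Proposition 7 then gives $N_{\rm ad}\ge(1-o(1))L/\ln L$ for every family.

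*Case 1.* Use (13) and Lemma 4(a) with $\delta=L^{-1/(m+3)}$.

*Case 2.* Suppose that $\ln\ell(\gamma)=O(\gamma^{-q})$, as Lemma 4(b) guarantees. Take $\delta=A(\ln L)^{-1/q}$, with the constant $A$ so large that $\ell(\delta/\kappa)\le\sqrt L$. Then (13) gives the upper bound in
$$(1-o(1))\frac L{\ln\ln L}\le N_{\rm fix}\le(q+o(1))\frac L{\ln\ln L}.\tag{16}$$
For the lower bound, Lemmas 4(c) and 5(a) and Proposition 6 show that $N=N_{\rm fix}$ satisfies $2\epsilon\ge(c/\ln(N+2))^N$, with $c>0$ depending only on $\kappa$. Now use $N=O(L)$. The upper bound on $N_{\rm ad}$ is Proposition 10 with $\delta=L^{-1/(2q+2)}$.

*Case 3.* Apply Lemma 5(b) and Proposition 6 with $N=N_{\rm ad}$, and let $\gamma\to1$. This yields $2\epsilon\ge((\kappa-1)/(2\kappa))^{N}$, which matches the interval method. □

## 6 Examples

We apply Theorem 1 to the standard families. All statements concern worst cases under Assumption 1. Since $\ln\ln L$ grows very slowly, the separations are asymptotic and do not predict running times at ordinary accuracies.

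*Second-order cones* Let $\mathcal F$ consist of the cones $\{(z_0,z')\mid\|z'\|_2\le z_0\}$ of all dimensions, with $\xi=(1,0)$. In a ladder, $\|y_j\|_2\le\sqrt2$ and $\|z_i\|_2\le1$. Hilbert's inequality [17] states that the matrix with off-diagonal entries $1/(i-j)$ and zero diagonal has spectral norm at most $\pi$. Applying it in each coordinate gives
$$\gamma M\ln M\le\sum_{i\ne j}\frac{\langle y_j,z_i\rangle}{i-j}\le\pi\sqrt2\,M.$$
So $\ln\ell(\gamma)\le\pi\sqrt2/\gamma$, the family is not flat, and (16) holds with $q=1$:
$$N_{\rm fix}(\epsilon)=(1+o(1))\,\frac{\ln(1/\epsilon)}{\ln\ln\ln(1/\epsilon)}.$$
Algorithm 1 attains this count, including its leading constant. On the same family, Newton's method needs $\Omega(L)$ subproblems and Algorithm 2 needs $O(L/\ln L)$.

*Other norm cones* For fixed $1<p<\infty$, the cones $\{\|z'\|_p\le z_0\}$ with $\xi=(1,0)$ induce the norms $|z_0|+\|z'\|_p$. These are within a factor $2$ of the $\ell_p$-norm, which satisfies (5) with $q=\max\{p,2\}$. The proof of Lemma 4(b) applies, so this family is also in case 2.

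*Orthants, semidefinite cones, and sums of squares* For $\mathbb R^M_+$ with $\xi=(1,\dots,1)$, the unit vectors and the rows of the sign matrix $S$ form an exact ladder of length $M$ and margin $1$. The corresponding diagonal matrices do the same for the semidefinite cone of order $M$, with $\xi$ the identity. For sum-of-squares forms of degree $2d$ in variables $v_1,\dots,v_M$, take $\xi=\|v\|_2^{2d}$, let $y_j$ be evaluation at the $j$th unit vector, and put
$$z_i=\Big(\sum_{j\le i}v_j^2-\sum_{j>i}v_j^2\Big)\|v\|_2^{2d-2}.$$
Both $\xi+z_i$ and $\xi-z_i$ are sums of squares, so this is again an exact ladder of margin $1$.

With $M$ unrestricted, all three families are flat. For a fixed direction the obstruction appears early: by Proposition 6, the optimal error after any $N\le M-1$ queries is exactly $\frac12((\kappa-1)/(2\kappa))^N$. Each single cone nevertheless falls under case 1. For the matrix and polynomial problems that motivate [1], a gain over bisection by an unbounded factor is therefore guaranteed at every fixed size, and cannot be made uniform in the size.
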